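\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Censoring by arbitrary random sets]{Nonparametric maximum likelihood for data censored by arbitrary random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

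\begin{abstract}
A random variable with law $F$ is observed when it falls in an independent random window; otherwise only the window is recorded. Right censoring and the censoring of circular data are special cases. We prove that the maximum likelihood estimator over sub-probability measures estimates $\int\phi\dd F$ with mean squared error at most $Cn^{-1}\int\phi^2/\sigma\dd F$, where $\sigma(x)$ is the unknown probability that the window contains $x$ and $C$ is a numerical constant. This holds for every sample size, sample space, distribution and law of the window. We also find the limit law whenever the integral is finite. The estimator is efficient except in one explicit boundary case, where its limit is not Gaussian and the version constrained to have mass one is efficient instead. On circles and spheres we obtain the efficiency of the self-consistent estimator, and optimal rates for density estimation without a lower bound on $\sigma$.
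\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Angles, times of day and directions in space take their values in a circle or a sphere, and they call for their own statistical methods (see Mardia \& Jupp (2000)). These spaces have no natural order, which matters as soon as the data are incomplete. An instrument that watches a random part of the circle reports the angle when it falls in that part. Otherwise it reports only where it was looking.

On the real line, the theory of censored data rests on the order. The estimator of Kaplan \& Meier (1958) is an explicit product and has a martingale representation. Its weak convergence on the whole line was studied by Gill (1983), and a finite-sample deviation inequality was proved by Bitouz\'e, Laurent \& Massart (1999). The central limit theorem for its integrals is due to Stute (1995) and, under a finite variance condition alone, to Akritas (2000). Limit theorems for self-consistent estimators under several interval schemes, each with its own regularity conditions, were given by Gu \& Zhang (1993), Huang (1999) and Yu, Wong \& Li (2001).

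Less is known when the windows are not nested. Jammalamadaka \& Mangalam (2003, 2009) introduced censoring by a random interval of the line and by a random arc of the circle, and studied the self-consistent estimator and the nonparametric maximum likelihood estimator (NPMLE). Their first paper and Shen (2011) give consistency results. Jammalamadaka \& Iyer (2004) obtained weak convergence after replacing the self-consistency equation by an approximation. For general spaces, the closest work is that of van der Laan \& Gill (1999). They treat the wider class of models with coarsening at random, and prove that the NPMLE restricted to the observed points is efficient, under empirical process conditions and provided that the censoring regions contain enough complete observations. Ivanoff \& Merzbach (2002) follow another route, based on a partial order and set-indexed martingales.

Density estimation from censored circular data was taken up by Conanec (2025), who divides a projection estimator by an estimator of the probability $\sigma(x)$ that the point $x$ is visible. His rate depends on the smoothness of $f\sigma$. Conanec, Lacour \& Pham Ngoc (2025) then reached the minimax rate for the smoothness of the density $f$ itself. Both papers assume that $\sigma$ is bounded away from zero, and both use the windows of the uncensored observations as well as those of the censored ones.

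The present paper shows that the main properties of the Kaplan--Meier estimator need no order. Let $X$ take values in any measurable space, let the window be any random set independent of $X$, and let $\hat F$ be the NPMLE over measures of mass at most one. Our main result is the inequality
\[
\E\Big(\int\phi\dd\hat F-\int\phi\dd F\Big)^2\le\frac Cn\int\frac{\phi^2}{\sigma}\dd F,
\]
valid for all $n$ with a numerical constant $C$. There is no condition on the dimension, on the complexity of the windows, on the size of the censoring regions or on $\sigma$. Up to $C$, the right side is the usual bound for the estimator of Horvitz \& Thompson (1952), which requires $\sigma$ to be known. We then determine the limit law for every $\phi$ that makes the right side finite. As far as we know, no finite-sample bound of this kind was available for the NPMLE with non-nested windows, even on the circle.

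In the proof, the order is replaced by a deterministic fact: in every data set, the $k$th largest leverage of the likelihood equations is $O(k^{-1}\log k)$. This controls the effect of deleting an observation, and hence the variance. The bias is controlled by showing that the expectation of the estimator nearly solves the population likelihood equations. Two ingredients are borrowed. The likelihood equations have the form of the central path equations of linear programming, where the orthogonality of primal and dual increments used in Lemma~\ref{lem:del} is standard (see Wright (1997)). The counting step in Lemma~\ref{lem:matrix} is the one behind the easy half of the Gale--Ryser theorem.

Section~\ref{sec:model} defines the model and the estimators, and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} applies them to right censoring and to the circular designs considered by Conanec (2025). All proofs are in Section~\ref{sec:proofs}.

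\section{Model and estimators}\label{sec:model}

\subsection{Circular context}
In the circular model, an angle $X\in\Sp^1$ is recorded if it lies in a closed arc $[L,U]$, run anticlockwise and independent of $X$. Under right censoring the windows $(-\infty,c]$ are nested, and this is the source of the product formula. Arcs are not nested, and cutting the circle at a point does not make them so. Our arguments use only the relation ``the point belongs to the window'', so we work in that generality.

\subsection{The censoring model}
Let $\X$ be a measurable space with measurable points, and let $\W$ be a measurable space whose elements are subsets of $\X$. We suppose that $a(x,w)=\one_{\{x\in w\}}$ is jointly measurable. Let $X\sim F$ and $W\sim G$ be independent, with $F$ and $G$ unknown. Put $\Delta=a(X,W)$ and
\[
Z=\begin{cases}X&\text{if }\Delta=1,\\ W&\text{if }\Delta=0.\end{cases}
\]
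Thus $Z$ takes values in the disjoint union $\Z=\X\sqcup\W$. We observe independent copies $Z_1,\dots,Z_n$. The window of an uncensored observation is never used. Define
\[
\sigma(x)=\mathbb P(x\in W),\qquad \tau(w)=\mathbb P(X\notin w).
\]
Let $s$ be the function on $\Z$ equal to $\sigma$ on $\X$ and to $\tau$ on $\W$, and let $\nu=F+G$. The law of $Z$ is $P=s\nu$.

We write $F\phi=\int\phi\dd F$, and likewise for other measures. The empirical law of the $Z_k$ is $P_n$, and $\Gn=\sqrt n(P_n-P)$. The norm of $\mathbb L^2(P)$ is $\|\cdot\|_P$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The letter $C$ denotes a numerical constant, which may change from line to line and depends on nothing.

\subsection{The estimators}
Consider any list $\mathbf z=(z_k)$ of $N\ge0$ elements of $\Z$. Let $I$ index its points and $J$ its windows, and put $a_{ij}=a(z_i,z_j)$. The likelihood of masses $p=(p_i)_{i\in I}$ is
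\[
\mathcal L(p)=\prod_{i\in I}p_i\prod_{j\in J}\Big(1-\sum_{i\in I}a_{ij}p_i\Big).
\]

\begin{lemma}\label{lem:kkt}
The function $\mathcal L$ has a unique maximizer $p$ on $\{p\ge0,\ \sum p_i\le1\}$. There are unique numbers $g_j>0$ and $\mu,\Lambda\ge0$ such that, with
\begin{equation}\label{eq:S}
S(x)=\Lambda+\sum_{j\in J}g_j\,a(x,z_j),\qquad S(w)=1-\sum_{i\in I}p_i\,a(z_i,w),
\end{equation}
and with the weights $m_i=p_i$ for $i\in I$ and $m_j=g_j$ for $j\in J$,
\begin{equation}\label{eq:kkt}
m_kS(z_k)=1,\qquad \mu+\sum_Ip_i=1,\qquad \Lambda+\sum_Jg_j=N,\qquad \mu\Lambda=0.
\end{equation}
Moreover $S\ge0$ on $\Z$, and $1/N\le S(z_k)\le N$ for every entry $z_k$.
\end{lemma}

This is proved in Section~\ref{sec:kkt}. For the list $(Z_1,\dots,Z_n)$ we define
\[
\hat F=\sum_{i\in I}p_i\delta_{X_i}.
\]
This measure maximizes $\prod_IF'(\{X_i\})\prod_J(1-F'(W_j))$ over all measures $F'$ of mass at most one. It solves a finite concave program and has no tuning parameter. The deficit $\mu$ is the mass assigned to the part of the space that no window reaches. Under right censoring $\hat F$ is the Kaplan--Meier estimator, and \eqref{eq:kkt} is its representation by inverse probability weights (see Satten \& Datta (2001)).

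We also consider the estimator $\check F$ obtained by maximizing $\mathcal L$ under the constraint $\sum p_i=1$, which is the sieved NPMLE of van der Laan \& Gill (1999). It is well defined when every set $W_j^c$, $j\in J$, contains an uncensored observation. Following Efron (1967), a probability $F'$ is called \emph{self-consistent} if $F'(W_j^c)>0$ for $j\in J$ and
\begin{equation}\label{eq:sc}
F'=\frac1n\sum_{i\in I}\delta_{X_i}+\frac1n\sum_{j\in J}F'(\,\cdot\mid W_j^c).
\end{equation}
For a probability carried by the uncensored observations, \eqref{eq:sc} is the Lagrange condition of the concave problem defining $\check F$. Hence $\check F$ is the only self-consistent probability of that form.

\section{Theoretical results}\label{sec:results}

\subsection{A universal risk bound}
For a measurable function $\phi$ on $\X$, let
\[
\|\phi\|_*^2=\int\frac{\phi^2}{\sigma}\dd F .
\]
Finiteness of $\|\phi\|_*$ requires $\phi=0$ $F$-almost everywhere on $\{\sigma=0\}$. That set may have positive probability.

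\begin{theorem}\label{thm:risk}
There is a numerical constant $C$ such that, for all $\X,\W,F,G$, all $n\ge1$ and all $\phi$ with $\|\phi\|_*<\infty$,
\[
\E\big(\hat F\phi-F\phi\big)^2\le\frac{C\|\phi\|_*^2}{n}.
\]
Moreover $\E\hat F(A)\le CF(A\cap\{\sigma>0\})$ for every measurable set $A$.
\end{theorem}

The proof occupies Sections~\ref{sec:lev} to~\ref{sec:risk}. By approximation, the two statements show that $\hat F\phi$ converges in mean to $\int_{\{\sigma>0\}}\phi\dd F$ for every $\phi\in\mathbb L^1(F)$.

To assess the bound, we recall the information bound of the model (van der Vaart (1998), Chapter 25). The scores for $F$ are the functions $\E(u(X)\mid Z)$ with $u\in\mathbb L^2(F)$ and $Fu=0$. Let $\mathcal T$ be their closure in $\mathbb L^2(P)$. Let $\gamma_\phi$ be equal to $\phi/\sigma$ on $\X$ and to $0$ on $\W$. Then $\|\gamma_\phi\|_P=\|\phi\|_*$ and $\E(\gamma_\phi(Z)\mid X)=\phi(X)$. The efficient influence function of $F\phi$ is therefore
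\[
\psi_\phi=\text{the orthogonal projection of }\gamma_\phi\text{ on }\mathcal T,
\]
and the information bound is $\|\psi_\phi\|_P^2$. It is unchanged if $G$ is known, or if all the windows are recorded.

\begin{proposition}\label{prop:sharp}
If $\|\phi\|_*<\infty$ and $\E(\phi(X)\mid\sigma(X))=0$, then
\[
\tfrac12\|\phi\|_*^2\le\|\psi_\phi\|_P^2\le\|\phi\|_*^2 .
\]
\end{proposition}

See Section~\ref{sec:sharp}. For such functions, Theorem~\ref{thm:risk} says that $\hat F$ is within a numerical factor of the information bound at every sample size and for every censoring law.

\subsection{Limit laws}
We call $(F,G)$ a \emph{boundary pair} if
\[
\int\frac{\dd F}{\sigma}<\infty\qquad\text{and}\qquad\int\frac{\dd G}{\tau}<\infty .
\]

\begin{theorem}\label{thm:clt}
Let $F$ and $G$ be arbitrary.
\begin{enumerate}
\item[(i)] If $(F,G)$ is not a boundary pair, then for every $\phi$ with $\|\phi\|_*<\infty$,
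\[
\sqrt n\,(\hat F\phi-F\phi)=\Gn\psi_\phi+o_{\mathbb P}(1).
\]
Thus $\hat F\phi$ is asymptotically normal and efficient.
\item[(ii)] If $(F,G)$ is a boundary pair, there are a probability $H\ll F$ and a nonzero centred function $\chi\in\mathbb L^2(P)$, orthogonal to $\mathcal T$, such that for every $\phi$ with $\|\phi\|_*<\infty$,
\[
\sqrt n\,(\hat F\phi-F\phi)=\Gn\psi_\phi-(H\phi)\,(\Gn\chi)_++o_{\mathbb P}(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:clt}. In (ii), $\Gn\psi_\phi$ and $\Gn\chi$ have independent normal limits, so the limit is Gaussian only if $H\phi=0$. Taking $\phi=1$ shows that the condition in (i) is also necessary. In the boundary case the invisible mass behaves like a regular parameter whose true value is the end point $0$ of its range, as in Chernoff (1954). The remedy is to impose total mass one. We use the following conditions, the first of which is that of Conanec (2025).

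\smallskip
\noindent\emph{Assumption} (A): $\sigma_0=\inf_{x\in\X}\sigma(x)>0$.

\smallskip
\noindent\emph{Assumption} (B): $\E\big[(1-\Delta)/(\sigma(X)\tau(W))\big]<\infty$.

\smallskip
\noindent Every boundary pair satisfies (B). Also (A) implies (B), because $\E[(1-\Delta)/\tau(W)]\le1$.

\begin{theorem}\label{thm:proper}
Suppose Assumption (B).
\begin{enumerate}
\item[(i)] The estimator $\check F$ is well defined with probability tending to one, and $\sqrt n(\check F\phi-F\phi)=\Gn\psi_\phi+o_{\mathbb P}(1)$ for every $\phi$ with $\|\phi\|_*<\infty$.
\item[(ii)] Suppose that $\X=\Sp^d$, that the windows are closed caps (arcs if $d=1$), and that (A) holds. With probability tending to one, $\check F$ is the only self-consistent probability on $\Sp^d$. The process $\sqrt n(\check F-F)$, indexed by caps, converges weakly in the supremum norm to the centred Gaussian process with covariance $P(\psi_{\one_A}\psi_{\one_{A'}})$.
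\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proper}. By Theorems~\ref{thm:clt} and~\ref{thm:proper}, for every pair $(F,G)$ at least one of $\hat F$ and $\check F$ is efficient for all $\phi$ with $\|\phi\|_*<\infty$. For $d=1$, part (ii) gives the limit law and the efficiency of the estimator of Jammalamadaka \& Mangalam (2009), with no continuity condition on $F$ or $G$.

\subsection{Density estimation}
Let $\X=\Sp^d$, with surface measure of total mass $|\Sp^d|$, and suppose that $F$ has a density $f\in\mathbb L^2(\Sp^d)$. The windows are again arbitrary. Let $(\varphi_\lambda)_{\lambda\le D_m}$ be an orthonormal basis of the spherical harmonics of degree at most $m$; for $d=1$ these are the trigonometric polynomials. Let $f_m$ be the projection of $f$ on their span, and set
\[
\hat f_m=\sum_{\lambda\le D_m}(\hat F\varphi_\lambda)\,\varphi_\lambda .
\]
To avoid choosing $m$, we use linear aggregation (see Rigollet \& Tsybakov (2007)). Let $\mathcal M_n$ be the set of powers of two in $[1,n]$. Compute $(\hat f_m)_{m\in\mathcal M_n}$ on the first half of the sample, and let $(u_\lambda)$ be an orthonormal basis of their span. Compute the NPMLE $\hat F_2$ on the second half, and put $\hat f^*=\sum_\lambda(\hat F_2u_\lambda)u_\lambda$.

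\begin{corollary}\label{cor:density}
For all $m$ and all $n\ge2$,
\begin{align*}
\E\|\hat f_m-f\|_2^2&\le\|f-f_m\|_2^2+\frac{CD_m}{n\,|\Sp^d|}\int\frac f\sigma,\\
\E\|\hat f^*-f\|_2^2&\le\min_{m\in\mathcal M_n}\Big(\|f-f_m\|_2^2+\frac{CD_m}{n\,|\Sp^d|}\int\frac f\sigma\Big)+C\Big\|\frac f\sigma\Big\|_\infty\frac{\log n}{n}.
\end{align*}
\end{corollary}

This is proved in Section~\ref{sec:density}. If $f$ has Sobolev smoothness $\beta$, then $\|f-f_m\|_2^2=O(m^{-2\beta})$, while $D_m\asymp m^d$. The optimal rate $n^{-2\beta/(2\beta+d)}$ of the uncensored problem is thus attained as soon as $f/\sigma$ is integrable, and adaptively as soon as it is bounded. The function $\sigma$ may be discontinuous and may vanish.

\section{Examples}\label{sec:examples}

\emph{Right censoring.} Identify the window $(-\infty,c]$ with $c\in\mathbb R$. Boundary pairs do not occur. Indeed, for such a pair $F$ and $G$ would have the same right end point and no atom there. For $t$ below it,
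\[
\int_{(t,\infty)}\frac{\dd F}{\sigma}\cdot\int_{(t,\infty)}\frac{\dd G}{\tau}\ge\frac{F(t,\infty)}{G(t,\infty)}\cdot\frac{G(t,\infty)}{F(t,\infty)}=1,
\]
although both integrals would tend to zero. Theorem~\ref{thm:clt} therefore contains the central limit theorem for Kaplan--Meier integrals under the finite variance condition.

\emph{Independent end points.} In Models 1--3 of Conanec (2025), $f$ is bounded and $L,U$ are independent with positive continuous densities. Then (A) holds. The length of the censoring arc has a density bounded below, so $\int\dd G/\tau=\infty$. Both $\hat F$ and the self-consistent estimator are efficient.

\emph{A fixed window.} In Model 4 of the same paper the window is deterministic, (A) fails, and the simulated risk of the quotient estimator grows with $n$. Here $\hat F=n^{-1}\sum_I\delta_{X_i}$. It estimates the visible part of $F$ and leaves the remaining mass unassigned, without being told that the window is fixed.

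\emph{A blind direction.} Suppose that $\sigma(x)\ge c\,\mathrm{dist}(x,x_0)^\theta$ on $\Sp^d$, with $c>0$ and $0<\theta<d$, and that $f$ is bounded. Then $\int f/\sigma<\infty$. All bounded functions are integrated at rate $n^{-1/2}$, and the density is estimated at the uncensored rate.

\emph{Arcs of fixed length.} Let the censoring arc have length $\alpha\in(0,2\pi)$ and a uniform position, and let $f$ be bounded below. This is a boundary pair, so $\check F$ should be preferred. For uniform $F$, the function $h$ of Section~\ref{sec:clt} equals $1$ on $\W$ and $\alpha/(2\pi-\alpha)$ on $\X$. Hence $H=F$, and $\sqrt n\,(1-\hat F(\Sp^1))$ converges in law to the positive part of a centred normal variable of variance $\alpha/(2\pi-\alpha)$.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:kkt} to~\ref{sec:del} are deterministic. All quantities defined there are functions of finitely many values of $a$, so they are measurable in the list. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$.

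\subsection{Proof of Lemma~\ref{lem:kkt}}\label{sec:kkt}
If $I$ is empty, take $\mu=1$, $\Lambda=0$ and $g_j=1$. Otherwise $\mathcal L$ is positive for small positive $p$, and $\log\mathcal L$ is strictly concave where it is finite. So the maximizer is unique, and all the factors of $\mathcal L$ are positive there. Put $g_j=1/S(z_j)$ and $\mu=1-\sum p_i$. The Kuhn--Tucker conditions give $\Lambda\ge0$ with $\Lambda\mu=0$ and $1/p_i=\Lambda+\sum_ja_{ij}g_j$. Multiplying by $p_i$ and summing gives $|I|=\Lambda+\sum_j(g_j-1)$. This proves \eqref{eq:kkt}, which clearly determines $g$, $\mu$ and $\Lambda$ from $p$. Finally, $p_i\le1$ and $g_j\le N$ give $1\le S(z_i)\le N$ and $1/N\le S(z_j)\le1$. \qed

\subsection{A bound on the leverages}\label{sec:lev}

\begin{lemma}\label{lem:matrix}
Let $A$ and $A'$ be nonnegative matrices with $M\ge1$ rows, such that $A+A'=\alpha\beta^\top$ for nonnegative vectors $\alpha,\beta$. Suppose that the rows of $A$ and the columns of $A'$ have sums at most one. Then $A=A_0+A_1$ with
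\[
\rank A_0\le\log_2M,\qquad\|A_1\|_{\HS}^2\le5(1+\log M).
\]
\end{lemma}

\begin{proof}
Order the rows and columns so that $\alpha$ and $\beta$ are nonincreasing. Summing $A+A'$ over its first $r$ rows and first $c$ columns gives $rc\,\alpha_r\beta_c\le r+c$. Hence
\[
A_{rc}+A'_{rc}\le\frac1r+\frac1c .
\]
Let $[r]$ be the largest power of two not exceeding $r$, and put $(A_0)_{rc}=\alpha_r\beta_c\one_{\{c<[r]\}}$. Rows with the same $[r]$ are proportional and the first row is zero, which gives the rank bound. If $c\ge[r]$, then $(A_1)_{rc}=A_{rc}\le3/r$. If $c<[r]$, then $c\le M$ and $|(A_1)_{rc}|=A'_{rc}\le2/c$. Therefore
\[
\|A_1\|_{\HS}^2\le\sum_{r\le M}\frac3r\sum_cA_{rc}+\sum_{c\le M}\frac2c\sum_rA'_{rc}\le5(1+\log M).\qedhere
\]
\end{proof}

Fix a list, and let $B$ be the $J\times I$ matrix with entries $B_{ji}=g_ja_{ij}p_i$. In $\mathbb R^I\times\mathbb R^J$, consider the complementary orthogonal subspaces
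\[
\mathcal U=\{(t,-Bt):t\in\mathbb R^I\},\qquad\mathcal U^\perp=\{(B^\top t,t):t\in\mathbb R^J\}.
\]
Let $\Pi$ be the orthogonal projection on $\mathcal U$. If $I$ is not empty, then $\Pi(p,0)\ne0$, and we let $e$ be the unit vector in its direction. If $I$ is empty, let $e=0$. The matrix $\Pi^\circ=\Id-\Pi+ee^\top$ is also an orthogonal projection. We define the \emph{leverages} by
\[
\ell_i=\Pi^\circ_{ii}\quad(i\in I),\qquad\ell_j=\Pi_{jj}\quad(j\in J).
\]
They lie in $[0,1]$, and permuting the list permutes them accordingly.

\begin{lemma}\label{lem:lev}
For every list, $\sum_k\ell_k^2\le\sum_k\ell_k^{4/3}\le C$.
\end{lemma}

\begin{proof}
Let $\tilde B=gp^\top-B\ge0$. By \eqref{eq:S} and \eqref{eq:kkt}, the columns of $B$ and the rows of $\tilde B$ have sums at most one.

Take $J'\subset J$ with $M\ge1$ elements. Lemma~\ref{lem:matrix}, applied to the rows $J'$ of $\tilde B$ and of $B$, shows that the corresponding submatrix of $B$ can be written $B_{J'}=B_0+B_1$, with $\rank B_0\le1+\log_2M$ and $\|B_1\|^2_{\HS}\le5(1+\log M)$. Let $\Pi_{J'}$ and $\Pi_I$ consist of the rows of $\Pi$ indexed by $J'$ and by $I$. Both have operator norm at most one, and $\Pi_{J'}=-B_{J'}\Pi_I$ because the columns of $\Pi$ lie in $\mathcal U$. If $R$ is the orthogonal projection on the range of $B_0$, then
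\[
\sum_{j\in J'}\ell_j=\|\Pi_{J'}\|_{\HS}^2=\|R\Pi_{J'}\|_{\HS}^2+\|(\Id-R)B_1\Pi_I\|_{\HS}^2\le\rank B_0+\|B_1\|_{\HS}^2 .
\]
This is at most $7(1+\log M)$.

For $I'\subset I$ with $M$ elements, apply Lemma~\ref{lem:matrix} to the rows $I'$ of $B^\top$ and of $\tilde B^\top$, and argue in the same way with $\mathcal U^\perp$. This gives $\sum_{I'}(\Id-\Pi)_{ii}\le\log_2M+5(1+\log M)$, and $ee^\top$ adds at most one. So in each of $I$ and $J$ the $M$th largest leverage is at most $7(1+\log M)/M$. The $4/3$ powers of these numbers are summable.
\end{proof}

\subsection{A deletion lemma}\label{sec:del}
Delete the entry $z_k$, mark with a prime the quantities of the shorter list, and set $m'_k=0$. For every index $l$ of the original list, define
\[
\xi^{(k)}_l=\frac{m'_l}{m_l}-1,\qquad\eta^{(k)}_l=\frac{S'(z_l)}{S(z_l)}-1,\qquad\text{and put}\quad\varepsilon_k=-\eta_k^{(k)} .
\]

\begin{lemma}\label{lem:del}
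For every list, the following hold.
\begin{enumerate}
\item[(i)] $0\le\Lambda'\mu+\Lambda\mu'\le\varepsilon_k\le1$, and $1+\eta_l^{(k)}=(1+\xi_l^{(k)})^{-1}\in[1/3,3]$ for $l\ne k$.
\item[(ii)] $\varepsilon_k\le4\ell_k$.
\item[(iii)] For every vector $c$ and every index $l$,
\[
\sum_k\langle c,\xi^{(k)}\rangle^2+\sum_k\langle c,\eta^{(k)}\rangle^2\le C|c|^2,\qquad\sum_k\big(\eta_l^{(k)}\big)^2\le C\ell_l .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the superscript while $k$ is fixed. By \eqref{eq:S} and \eqref{eq:kkt},
\begin{equation}\label{eq:incr}
\eta_J=-B\xi_I,\qquad\eta_I=B^\top\xi_J+(\Lambda'-\Lambda)p,\qquad\langle p,\xi_I\rangle=\mu-\mu'.
\end{equation}
Hence $\langle\xi,\eta\rangle=(\Lambda'-\Lambda)(\mu-\mu')=\Lambda'\mu+\Lambda\mu'\ge0$. Let $d=\xi+\eta$. For $l\ne k$ we have $(1+\xi_l)(1+\eta_l)=1$, so
\[
d_l=-\xi_l\eta_l=(1+\eta_l)+(1+\eta_l)^{-1}-2\ge0 .
\]
Also $\xi_k=-1$, $d_k=-1-\varepsilon_k$ and $\xi_k\eta_k=\varepsilon_k$. It follows that
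\begin{equation}\label{eq:energy}
\varepsilon_k=\sum_{l\ne k}d_l+\Lambda'\mu+\Lambda\mu'.
\end{equation}
Since $S'\ge0$, we have $\varepsilon_k\le1$. Thus $d_l\le1$ for $l\ne k$, and (i) follows.

Put $u=(\xi_I,\eta_J)$ and $v=(\eta_I,\xi_J)$, so that $u+v=d$ and $\langle u,v\rangle=\langle\xi,\eta\rangle\ge0$. By \eqref{eq:incr}, $u\in\mathcal U$ and $\Pi v=\lambda e$ for a real $\lambda$, which we take to be $0$ if $e=0$. Then $u=\Pi d-\lambda e$, and
\[
0\le\langle u,v\rangle=\langle u,\lambda e\rangle=\lambda\big(\langle e,d\rangle-\lambda\big).
\]
So $\lambda=\vartheta\langle e,d\rangle$ for some $\vartheta\in[0,1]$, depending on $k$, and
\begin{equation}\label{eq:uv}
u=(\Pi-\vartheta ee^\top)d,\qquad v=\big(\Pi^\circ-(1-\vartheta)ee^\top\big)d .
\end{equation}
In the order of symmetric matrices, the first matrix lies between $0$ and $\Pi$, and the second between $0$ and $\Pi^\circ$. A symmetric matrix between $0$ and $\Id$ dominates its square. Therefore $\eta_k=\langle y,d\rangle$ for a row $y$ satisfying $|y|^2\le y_k\le\ell_k$. By \eqref{eq:energy},
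\[
\varepsilon_k=(1+\varepsilon_k)y_k-\sum_{l\ne k}y_ld_l\le2\ell_k+\sqrt{\ell_k}\,\varepsilon_k .
\]
This proves (ii) if $\ell_k\le1/4$. Otherwise (ii) follows from $\varepsilon_k\le1$.

By \eqref{eq:energy} and (ii), $|\langle c,d^{(k)}\rangle+c_k|\le2\varepsilon_k|c|\le8\ell_k|c|$. Lemma~\ref{lem:lev} then gives
\begin{equation}\label{eq:bessel}
\sum_k\langle c,d^{(k)}\rangle^2\le C|c|^2\qquad\text{for every }c.
\end{equation}
By \eqref{eq:uv} and $|\langle e,c\rangle|\le|\Pi c|$, we have
$|\langle c,u^{(k)}\rangle|\le|\langle\Pi c,d^{(k)}\rangle|+|\Pi c|\,|\langle e,d^{(k)}\rangle|$.
The same holds for $v^{(k)}$ with $\Pi^\circ$ in place of $\Pi$. Since $\Pi$, $\Pi^\circ$ and $e$ do not depend on $k$, \eqref{eq:bessel} yields
\[
\sum_k\langle c,u^{(k)}\rangle^2\le C|\Pi c|^2,\qquad\sum_k\langle c,v^{(k)}\rangle^2\le C|\Pi^\circ c|^2 .
\]
Splitting $c$ into its parts on $I$ and on $J$ gives the first inequality of (iii). Taking for $c$ the $l$th coordinate vector gives the second, because $\eta_j=u_j$ and $\eta_i=v_i$.
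\end{proof}

\subsection{A moment lemma}
We use the Efron--Stein inequality in the following form (Boucheron, Lugosi \& Massart (2013), Theorem 3.1). If $T$ is a square integrable function of independent variables, and $T_k$ is a function of all of them but the $k$th, then $\Var T\le\sum_k\E(T-T_k)^2$. We write $\mathbf Z+z$ for the list $\mathbf Z$ with the entry $z$ appended.

\begin{lemma}\label{lem:mom}
Let $\mathbf Z$ be a list of independent entries, some of which may be deterministic, and fix $z\in\Z$. Let $Y$ be the value of $S(z)$ in the list $\mathbf Z+z$, and let $\ell_z$ be the leverage of the appended entry. Then
\[
\Var(Y^{\pm1})\le C\,\E(\ell_zY^{\pm2}),\qquad\|Y\|_8\,\|Y^{-1}\|_8\le C .
\]
\end{lemma}

\begin{proof}
All moments are finite by Lemma~\ref{lem:kkt}. Deleting an entry $Z_k$ multiplies $Y$ by $1+\eta_z^{(k)}\in[1/3,3]$. The variance bounds thus follow from the Efron--Stein inequality and the second part of Lemma~\ref{lem:del}(iii).

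Now append $M$ copies of $z$, and let $Y_M$ be the resulting value of $S(z)$. Deleting the extra copies one at a time shows that $3^{-M}\le Y_M/Y\le3^M$. When $Z_k$ is deleted, all the copies have the same relative change $\eta_z^{(k)}$. Apply Lemma~\ref{lem:del}(iii) to the vector $c$ equal to $1/M$ on the copies and to zero elsewhere. It gives $\sum_k(\eta^{(k)}_z)^2\le C/M$, the sum being over the entries of $\mathbf Z$. With $T=Y_M^4$, the Efron--Stein inequality gives $\Var(T^{\pm1})\le CM^{-1}\E T^{\pm2}$. Fix a numerical $M$ for which this factor $C/M$ is at most $1/4$. Then $\E T^{\pm2}\le\frac43(\E T^{\pm1})^2$, and
\[
\E T\,\E T^{-1}-1=-\Cov(T,T^{-1})\le\tfrac14\|T\|_2\|T^{-1}\|_2\le\tfrac13\,\E T\,\E T^{-1}.
\]
So $\E T\,\E T^{-1}\le3/2$ and $\|T\|_2\|T^{-1}\|_2\le2$, which proves the lemma.
\end{proof}

\subsection{Comparison with the Horvitz--Thompson weights}
Let $s_n$ be equal to $n\sigma$ on $\X$ and to $\tau$ on $\W$. For the list $(Z_1,\dots,Z_n)$ put
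\[
V_k=s_n(Z_k)\,m_k .
\]
For $i\in I$, this is the ratio of $p_i$ to the weight $1/(n\sigma(X_i))$. Let $V(z)$ be the variable $V_1$ with $Z_1$ replaced by the fixed value $z$.

\begin{proposition}\label{prop:weights}
For all $n\ge1$,
\[
\sup_z\|V(z)\|_8\le C,\qquad\int\big(\E V(z)-1\big)^2P(\mathrm dz)\le\frac Cn,\qquad\E(V_1-1)^2\le\frac C{n^{3/4}}.
\]
\end{proposition}

\begin{proof}
Let $\mathbf Z$ be the list $(Z_1,\dots,Z_n)$, possibly followed by one deterministic entry $z_0$. Its length is $N\in\{n,n+1\}$. Let $\bar S(z)$, $\bar\mu$, $\bar\Lambda$ and $\bar m_0$ be the expectations of $S(z)$, $\mu$, $\Lambda$ and of the weight of $z_0$ in this list. Terms involving $z_0$ are omitted when it is absent. Let $\bar m(z)$ be the expectation of $m_1$ when $Z_1$ is replaced by $z$, and set $\kappa=\bar m\bar S$.

\emph{Step 1: $\kappa$ is close to one.} Fix $z$ and work in the list $\mathbf Z+z$, with the notation of Lemma~\ref{lem:mom}. Deleting $z$ or one of $Z_1,\dots,Z_n$ gives
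\[
\bar S(z)=\E\big[Y(1-\varepsilon_z)\big],\qquad\bar m(z)=\E\Big[Y^{-1}\Big(1+\frac1n\sum_{k=1}^n\xi_z^{(k)}\Big)\Big].
\]
By Lemma~\ref{lem:del}, $\varepsilon_z\le4\ell_z$ and $|n^{-1}\sum_k\xi_z^{(k)}|\le C\sqrt{\ell_z/n}\le C(\ell_z+1/n)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:mom} give
\[
|\kappa(z)-\E Y\,\E Y^{-1}|\le C\big(\|\ell_z\|_2+1/n\big).
\]
The same lemma gives
\[
0\le\E Y\,\E Y^{-1}-1\le\sqrt{\Var (Y)\Var (Y^{-1})}\le C\|\ell_z\|_2\|Y\|_4\|Y^{-1}\|_4\le C\|\ell_z\|_2 .
\]
If $z$ is drawn from $P$, the list contains $n+1$ exchangeable entries. So $\int\|\ell_z\|_2^2\,P(\mathrm dz)\le C/n$ by Lemma~\ref{lem:lev}. Hence
\begin{equation}\label{eq:kappa2}
P(\kappa-1)^2\le C/n .
\end{equation}

\emph{Step 2: the mean of $\kappa$.} For finite measures $F'$ on $\X$ and $G'$ on $\W$, and a real $\Lambda'$, Fubini's theorem gives
\begin{equation}\label{eq:cross}
\int\Big(\Lambda'+\int a\dd G'\Big)\mathrm dF'+\int\Big(1-\int a\dd F'\Big)\mathrm dG'=\Lambda'F'(\X)+G'(\W).
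\end{equation}
Let $\bar F$ and $\bar G$ be the expectations of the measures $\sum_Ip_i\delta_{z_i}$ and $\sum_Jg_j\delta_{z_j}$ of the list $\mathbf Z$. Their masses are $1-\bar\mu$ and $N-\bar\Lambda$, and $\bar F+\bar G=n\bar mP+\bar m_0\delta_{z_0}$. Applied to $(\bar F,\bar G,\bar\Lambda)$, identity \eqref{eq:cross} reads
\[
nP\kappa+\bar m_0\bar S(z_0)=N-\bar\mu\bar\Lambda .
\]
Lemma~\ref{lem:mom} gives $\bar m_0\bar S(z_0)\le C$. To bound $\bar\mu\bar\Lambda$, append to $\mathbf Z$ the window $w_*=\X$, adding it to $\W$ if necessary. The deficit of the longer list equals $Y_*=S(w_*)>0$. In the shorter list, $S(w_*)=\mu$. Lemma~\ref{lem:del}(i), for the deletion of $w_*$, therefore gives $\Lambda Y_*\le1-\mu/Y_*$. Thus $\mu\le Y_*$ and $\Lambda\le1/Y_*$, and $\bar\mu\bar\Lambda\le C$ by Lemma~\ref{lem:mom}. We conclude that $P\kappa\ge1-C/n$. Since $2\sqrt\kappa\ge1+\kappa-(\kappa-1)^2$, \eqref{eq:kappa2} now gives
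\begin{equation}\label{eq:root}
2nP\sqrt\kappa\ge2n-C .
\end{equation}

\emph{Step 3: comparison with $(F,G)$.} Put $r=s_n\bar m$, and put $\rho=\bar S/s_n$ on $\{s>0\}$, so that $r\rho=\kappa$ there. Apply \eqref{eq:cross} to $(\bar F,nG,0)$ and to $(F,\bar G,\bar\Lambda)$, and add:
\[
\int s_n\dd(\bar F+\bar G)+\int\bar S\dd(F+nG)=n+N .
\]
As $nP=s_n(F+nG)$ and $\bar S\ge0$, this implies $nP(r+\rho)+s_n(z_0)\bar m_0\le2n+1$. Subtracting \eqref{eq:root}, we obtain
\begin{equation}\label{eq:key}
nP\big(\sqrt r-\sqrt\rho\big)^2+s_n(z_0)\,\bar m_0\le C .
\end{equation}

\emph{Step 4: conclusion.} First use \eqref{eq:key} with $z_0$ present and arbitrary. Since $s_{n+1}\le2s_n$, it shows that $\E V(z_0)\le C$ for the sample size $n+1$. For sample size one, $V(z)=s(z)\le1$. Thus $\sup_z\E V(z)\le C$ for all sample sizes. In Lemma~\ref{lem:mom}, $\|Y^{-1}\|_8\le C/\E Y\le C\,\E Y^{-1}$ by Jensen's inequality. This gives the first claim.

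Now let $z_0$ be absent. Then $r(z)=\E V(z)\le C$, and
\[
r-1=\sqrt r\,(\sqrt r-\sqrt\rho)+(\sqrt\kappa-1).
\]
The second claim follows from \eqref{eq:key} and \eqref{eq:kappa2}. Finally, by Lemma~\ref{lem:mom}, H\"older's inequality and Lemma~\ref{lem:lev},
\[
\int\Var V(z)\,P(\mathrm dz)\le C\,\E(\ell_1V_1^2)\le C\big(\E\ell_1^{4/3}\big)^{3/4}\|V_1\|_8^2\le Cn^{-3/4}.
\]
Together with the second claim, this gives the third.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:risk}
For $\gamma\in\mathbb L^2(P)$ define
\[
T_n\gamma=\sqrt n\Big(\frac1n\sum_{k=1}^nV_k\gamma(Z_k)-P\gamma\Big).
\]
By Proposition~\ref{prop:weights} and the Cauchy--Schwarz inequality, $|\E T_n\gamma|\le C\|\gamma\|_P$. In $T_n\gamma$, replace the weights $m_l$ by the weights $m'_l$ obtained after deleting $Z_k$, keeping $s_n$ unchanged. The result does not depend on $Z_k$. It differs from $T_n\gamma$ by $n^{-1/2}\langle c,\xi^{(k)}\rangle$, where $c_l=V_l\gamma(Z_l)$. The Efron--Stein inequality, Lemma~\ref{lem:del}(iii) and Proposition~\ref{prop:weights} give
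$\Var (T_n\gamma)\le C\,\E[V_1^2\gamma(Z_1)^2]\le C\|\gamma\|_P^2$. Hence
\begin{equation}\label{eq:T}
\E(T_n\gamma)^2\le C\|\gamma\|_P^2 .
\end{equation}
Since $T_n\gamma_\phi=\sqrt n(\hat F\phi-F\phi)$ almost surely, this is the first statement. For the second, $\E\hat F(A)=\int_{A\cap\{\sigma>0\}}\E V(x)\,F(\mathrm dx)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}
The upper bound holds because $\psi_\phi$ is a projection of $\gamma_\phi$. For $\delta>0$, let $u=\phi\one_{\{\sigma\ge\delta\}}/\sigma$ and $v=F(\sigma u^2)=F(\phi u)$. Let $\mathcal G$ be the $\sigma$-field generated by $W$ and by the variable $\sigma(X)$, and put $\theta=\E(\Delta\mid\mathcal G)$. By independence, $\E(u(X)\mid\mathcal G)=0$ and $\E(u(X)^2\mid\mathcal G)=\E(u(X)^2\mid\sigma(X))$. So
\[
\big[\E\big((1-\Delta)u(X)\mid\mathcal G\big)\big]^2\le\theta(1-\theta)\,\E\big(u(X)^2\mid\sigma(X)\big).
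\]
Let $\psi=\E(u(X)\mid Z)$, which is a score. On $\{\Delta=0\}$, conditioning on $Z$ is coarser than conditioning on $(\mathcal G,\Delta)$. Jensen's inequality and the last display give
\[
\E\big[(1-\Delta)\psi^2\big]\le\E\big[\theta\,\E(u(X)^2\mid\sigma(X))\big]=v .
\]
Also $\E(\Delta\psi^2)=v$. Thus $v=P(\psi_\phi\psi)\le\|\psi_\phi\|_P\sqrt{2v}$. Letting $\delta\to0$ ends the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:clt}
We use two elementary facts about a function $q\in\mathbb L^2(P\otimes P)$ that vanishes on the diagonal:
\begin{equation}\label{eq:V}
\E\sum_{k=1}^n\big[(P_n-P)q(Z_k,\cdot)\big]^2\le\|q\|_{P\otimes P}^2,\qquad(P_n-P)^{\otimes2}q=O_{\mathbb P}(1/n).
\end{equation}
The first follows by conditioning on $Z_k$. For the second, centre $q$ in both variables. The sum of the off-diagonal terms then has variance $O(n^2)$, and the $n$ diagonal terms are integrable.

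Define $b(x,w)=a(x,w)$ and $b(w,x)=1-a(x,w)$, with $b=0$ on $\X^2$ and on $\W^2$. Then
\[
s(z)=\int b(z,z')\,\nu(\mathrm dz')=1-\int b(z',z)\,\nu(\mathrm dz').
\]
For $s(z)>0$, let $K\psi(z)=s(z)^{-1}\int b(z,z')\psi(z')\,\nu(\mathrm dz')$. This Markov kernel is the conditional law of the unrecorded member of $(X,W)$ given the recorded one. For $\psi\in\mathbb L^1(\nu)$,
\begin{equation}\label{eq:cond}
\begin{split}
\E(\psi(Z)\mid X)&=[s(\psi-K\psi)](X)+G\psi,\\
\E(\psi(Z)\mid W)&=[s(\psi-K\psi)](W)+F\psi,
\end{split}
\end{equation}
where the bracket is read as zero on $\{s=0\}$. We also note that
\begin{equation}\label{eq:eif}
\E(\psi_\phi(Z)\mid X)=\phi(X)-F\phi,\qquad\E(\psi_\phi(Z)\mid W)=0 .
\end{equation}
The first equality says that $\gamma_\phi-\psi_\phi$ is orthogonal to the scores. The second holds for each score $\E(u(X)\mid Z)$, whose conditional mean given $W$ is $Fu=0$.

\emph{Step 1: linearization.} Let $\mathcal D$ be the space of bounded functions that vanish on $\{s<\delta\}$ for some $\delta>0$. We claim that
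\begin{equation}\label{eq:lin}
T_n(\psi-K\psi)=\Gn\psi+o_{\mathbb P}(1),\qquad\psi\in\mathcal D .
\end{equation}
Let $\hat\nu=\hat F+n^{-1}\sum_Jg_j\delta_{W_j}$ and $\hat s(z)=1-\int b(z',z)\,\hat\nu(\mathrm dz')$. By Lemma~\ref{lem:kkt}, $\hat s\hat\nu=P_n$, $V_k=s(Z_k)/\hat s(Z_k)\ge s(Z_k)$, and $T_n\gamma=\sqrt n\int s\gamma\dd(\hat\nu-\nu)$. Expanding $P_n-P=\hat s\hat\nu-s\nu$ gives
\[
(P_n-P)\psi=n^{-1/2}\,T_n(\psi-K\psi)+\mathcal R,\qquad\mathcal R=\int\psi\,(\hat s-s)\dd(\hat\nu-\nu).
\]
Put $q(z,z')=b(z,z')\psi(z')/(s(z)s(z'))$. It vanishes on the diagonal, and $\|q\|^2_{P\otimes P}\le2\|\psi\|_\infty^2/\delta$. Write $\hat\nu-\nu=(\hat\nu-P_n/s)+(P_n/s-\nu)$ in $\mathcal R$, and use $(\hat s-s)(z')=-\int b(z,z')\,(\hat\nu-\nu)(\mathrm dz)$ in the second part. The set $\{z:s(z)=0\}$ almost surely contributes nothing, and we obtain
\[
-\mathcal R=\frac1n\sum_k\psi(Z_k)\frac{(V_k-1)^2}{V_k}+\frac1n\sum_k(V_k-1)\,(P_n-P)q(Z_k,\cdot)+(P_n-P)^{\otimes2}q .
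\]
In the first sum, $V_k\ge\delta$ whenever $\psi(Z_k)\ne0$. By Proposition~\ref{prop:weights} and \eqref{eq:V}, the three terms are $O_{\mathbb P}(n^{-3/4})$, $O_{\mathbb P}(n^{-7/8})$ and $O_{\mathbb P}(n^{-1})$. This proves \eqref{eq:lin}.

\emph{Step 2: the range of $\Id-K$.} By Fubini's theorem, a function $h\in\mathbb L^2(P)$ is orthogonal to $(\Id-K)\mathcal D$ if and only if
\begin{equation}\label{eq:inv}
s(z)h(z)=\int h(z')\,b(z',z)\,\nu(\mathrm dz')\qquad\text{for $P$-almost every }z.
\end{equation}
We show that a nonzero solution exists only for a boundary pair. Set $h=0$ on $\{s=0\}$. Then $s|h|\le\int|h(z')|\,b(z',\cdot)\,\nu(\mathrm dz')$ holds $\nu$-almost everywhere. Both sides have the same finite $\nu$-integral $P|h|$, so they are equal. We may thus suppose that $h\ge0$ and that, $\nu$-almost everywhere,
\begin{equation}\label{eq:h}
\sigma(x)h(x)=\int(1-a(x,\cdot))\,h\dd G,\qquad\tau(w)h(w)=\int a(\cdot,w)\,h\dd F .
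\end{equation}
Multiplying by $h$, integrating and adding gives $\|h\|_P^2=Fh\cdot Gh$. Hence $Fh$ and $Gh$ lie in $(0,\infty)$. Choose $\delta>0$ such that the $G$-integral of $h$ over any set of $G$-measure at most $\delta$ is at most $Gh/2$. By \eqref{eq:h}, $\sigma h\ge Gh/2$ almost everywhere on $\{\sigma\le\delta\}$. Thus $1/\sigma\le1/\delta+2h/Gh$, which is $F$-integrable. In the same way, $1/\tau$ is $G$-integrable.

\emph{Step 3: proof of (i).} By Step 2, there are $\psi_t\in\mathcal D$ such that $\gamma_t=\psi_t-K\psi_t$ tends to $\gamma_\phi$ in $\mathbb L^2(P)$ as $t\to\infty$. By \eqref{eq:lin}, \eqref{eq:T}, the central limit theorem and Fatou's lemma,
\[
\|\psi-P\psi\|_P\le C\|\psi-K\psi\|_P,\qquad\psi\in\mathcal D .
\]
So $\psi_t-P\psi_t$ has a limit $\psi_\infty$ in $\mathbb L^2(P)$. Letting first $n$ and then $t$ tend to infinity in \eqref{eq:lin}, and using \eqref{eq:T}, we get $T_n\gamma_\phi=\Gn\psi_\infty+o_{\mathbb P}(1)$.

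Since $s\le1$, we have $s\gamma_t\to s\gamma_\phi$ in $\mathbb L^2(\nu)$. Centring \eqref{eq:cond} and passing to the limit shows that $\psi_\infty$ satisfies \eqref{eq:eif}. Hence $\psi_\infty-\psi_\phi$ has conditional mean zero given $X$ and given $W$. After its sign is changed on $\X$, these two conditions become \eqref{eq:h}, and so give a solution of \eqref{eq:inv}. By Step 2, $\psi_\infty=\psi_\phi$.

\emph{Step 4: proof of (ii).} Now $1/s\in\mathbb L^1(\nu)$. The forms $\psi\mapsto F\psi$ and $\psi\mapsto G\psi$ are continuous on $\mathbb L^2(P)$. The kernel $b(z,z')/(s(z)s(z'))$ of $K$ with respect to $P$ is square integrable, so $K$ is compact. By density and \eqref{eq:T}, relation \eqref{eq:lin} extends to all $\psi\in\mathbb L^2(P)$.

Since $K1=1$, the Fredholm alternative gives a nonzero solution of \eqref{eq:inv}. By Step 2 we may take $h\ge0$ and $Gh=1$. Let $H=hF/Fh$, and let $\chi$ equal $-h$ on $\X$ and $h$ on $\W$. By \eqref{eq:h}, $\chi(Z)$ has conditional mean zero given $X$ and given $W$. So $\chi$ is centred and orthogonal to $\mathcal T$. By \eqref{eq:cond}, $s(\chi-K\chi)$ equals $-1$ on $\X$ and $Fh$ on $\W$. Thus \eqref{eq:lin} reads
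\[
\sqrt n\,\big(\mu-(Fh)\Lambda/n\big)=\Gn\chi+o_{\mathbb P}(1).
\]
As $\mu,\Lambda\ge0$ and $\mu\Lambda=0$, taking positive parts gives $\sqrt n\,\mu=(\Gn\chi)_++o_{\mathbb P}(1)$.

The score $\E(u(X)\mid Z)$ equals $u$ on $\X$, so $F\psi_\phi=0$ by continuity. By \eqref{eq:cond} and \eqref{eq:eif}, $s(\psi_\phi-K\psi_\phi)$ equals $0$ on $\W$ and $\phi-c$ on $\X$, for a constant $c$. Since $h$ is orthogonal to the range of $\Id-K$, we have $c=H\phi$. Now \eqref{eq:lin} reads
\[
\sqrt n\,(\hat F\phi-F\phi)+(H\phi)\sqrt n\,\mu=\Gn\psi_\phi+o_{\mathbb P}(1),
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:proper}}\label{sec:proper}
In this proof, let
\[
q(w,x)=-q(x,w)=\frac{1-a(x,w)}{\sigma(x)\tau(w)},
\]
with $q=0$ on $\X^2$ and on $\W^2$. Assumption (B) gives $q\in\mathbb L^2(P\otimes P)$ and, since $\tau\le1$, also $\int\dd F/\sigma<\infty$. The operator $Q\psi(z)=P(q(z,\cdot)\psi)$ is bounded and skew-adjoint on $\mathbb L^2(P)$, so $\Id-Q$ is invertible. Almost everywhere, $Q1=1$ on $\W$ and $Q1=1-1/\sigma$ on $\X$.

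\emph{Step 1: existence.} Put $\zeta_k=(P_n-P)q(Z_k,\cdot)$ and $\Sigma=\sum_k\zeta_k^2$. By \eqref{eq:V}, $\Sigma=O_{\mathbb P}(1)$. Moreover $\max_k|\zeta_k|=o_{\mathbb P}(1)$. Indeed, for the bounded kernel $q\one_{\{|q|\le t\}}$ this follows from Hoeffding's inequality and a union bound, and by \eqref{eq:V} the contribution of $q\one_{\{|q|>t\}}$ is small uniformly in $n$ when $t$ is large. We work on the event $\max_k|\zeta_k|\le1/4$. There $P_nq(W_j,\cdot)=1+\zeta_j>0$ for $j\in J$. So each $W_j^c$ contains an uncensored observation, and $\check F$ is defined.

\emph{Step 2: an a priori bound.} Let $F'$ be any self-consistent probability, and let $F'_0$ be its restriction to the complement of the uncensored observations. Put $\tau'(w)=F'(w^c)$ and
\[
\sigma'(x)=1-\frac1n\sum_{j\in J}\frac{1-a(x,W_j)}{\tau'(W_j)},\qquad\tilde\sigma(x)=1-\frac1n\sum_{j\in J}\frac{1-a(x,W_j)}{\tau(W_j)}.
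\]
Equation \eqref{eq:sc} says that $\sigma'F'=n^{-1}\sum_I\delta_{X_i}$. So $\sigma'=0$ $F'_0$-almost everywhere, and $F'=F'_0+n^{-1}\sum_I\delta_{X_i}/\sigma'(X_i)$. With $V'_i=\sigma(X_i)/\sigma'(X_i)$ and $V'_j=\tau(W_j)/\tau'(W_j)$, the definitions give
\begin{equation}\label{eq:fix}
\frac1{V'_k}-1=\zeta_k+\frac1n\sum_lq(Z_k,Z_l)(V'_l-1)+\one_{\{k\in J\}}\frac{F'_0(W_k^c)}{\tau(W_k)}.
\end{equation}
Multiply by $V'_k-1$ and sum. The double sum vanishes by antisymmetry, and the last term gives $n\int(\tilde\sigma-\sigma')\dd F_0'$. Hence
\[
\sum_k\frac{(V'_k-1)^2}{V'_k}+n\int\tilde\sigma\dd F'_0=-\sum_k\zeta_k(V'_k-1).
\]
For $|\zeta|\le1/4$ and $v>0$ we have $|\zeta(v-1)|\le(v-1)^2/(2v)+\zeta^2$, as one checks separately for $v\le2$ and $v>2$. Also $v\le2+(v-1)^2/v$. Therefore, whenever $\int\tilde\sigma\dd F'_0\ge0$,
\begin{equation}\label{eq:apriori}
\sum_k\frac{(V'_k-1)^2}{V'_k}\le2\Sigma,\qquad\sum_k(V'_k-1)^2\le4\Sigma(1+\Sigma).
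\end{equation}

\emph{Step 3: proof of (i).} Take $F'=\check F$, so that $F_0'=0$. Put $E_n\psi=n^{-1/2}\sum_k(V'_k-1)\psi(Z_k)$. Then
\begin{equation}\label{eq:En}
\sqrt n(\check F\phi-F\phi)=\Gn\gamma_\phi+E_n\gamma_\phi,\qquad(E_n\psi)^2\le4\Sigma(1+\Sigma)\,P_n\psi^2 .
\end{equation}
For bounded $\psi$, multiply \eqref{eq:fix} by $n^{-1/2}\psi(Z_k)$ and sum. Since $1/v-1=-(v-1)+(v-1)^2/v$, the left side is $-E_n\psi+o_{\mathbb P}(1)$. By \eqref{eq:V} and \eqref{eq:apriori}, the right side is $-\Gn Q\psi-E_nQ\psi+o_{\mathbb P}(1)$. Thus
\[
(\Gn+E_n)(\psi-Q\psi)=\Gn\psi+o_{\mathbb P}(1),
\]
and by \eqref{eq:En} this extends to all $\psi\in\mathbb L^2(P)$. Choose $\psi=(\Id-Q)^{-1}\gamma_\phi$. It remains to show that $\psi-P\psi=\psi_\phi$.

Let $\mathcal T_1$ be the space of $\psi'\in\mathbb L^2(P)$ with $\psi'=Q\psi'$ on $\W$. Such a function is determined by its restriction $u$ to $\X$, continuously in $u\in\mathbb L^2(\sigma F)$, and it equals $\E(u(X)\mid Z)$. Bounded $u$ are dense, so $\mathcal T_1$ is the orthogonal sum of $\mathcal T$ and the constants. As $\gamma_\phi=0$ on $\W$, we have $\psi\in\mathcal T_1$. For $\psi'\in\mathcal T_1$, antisymmetry of $q$ gives
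\[
P(\psi'Q\psi)=\int_\W\big(\psi'\,Q\psi-\psi\,Q\psi'\big)\dd P=0 .
\]
So $\gamma_\phi-\psi=-Q\psi$ is orthogonal to $\mathcal T_1$, and $\psi-P\psi=\psi_\phi$.

\emph{Step 4: proof of (ii).} We use the Glivenko--Cantelli and Donsker theorems for Vapnik--Chervonenkis classes with an integrable, respectively square integrable, envelope (van der Vaart (1998), Section 19.2). Write a cap as $\{x:\langle x,c\rangle\ge t\}$. For fixed $x$, $a(x,\cdot)$ is the indicator of a half-space in the variable $(c,t)$. The function $\one_\W/\tau$ is $P$-integrable. Hence $\sup_x|\tilde\sigma(x)-\E\tilde\sigma(x)|=o_{\mathbb P}(1)$, and $\E\tilde\sigma(x)\ge\sigma(x)\ge\sigma_0$.

On the event $\inf\tilde\sigma\ge\sigma_0/2$, the bound \eqref{eq:apriori} holds for all self-consistent $F'$ at once, and
\[
\sup_x|\sigma'(x)-\tilde\sigma(x)|^2\le4\Sigma(1+\Sigma)\,\frac1{n^2}\sum_{j\in J}\frac1{\tau(W_j)^2}.
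\]
The right side is $o_{\mathbb P}(1)$, because $n^{-2}\sum_kY_k^2\to0$ almost surely for independent copies $Y_k$ of an integrable variable. So with probability tending to one, every self-consistent $F'$ has $\sigma'>0$ everywhere. Then $F'_0=0$ and $F'=\check F$.

Finally, the functions $\gamma_{\one_A}$, with $A$ a cap, form a bounded Donsker class, and the squares of their differences form a Glivenko--Cantelli class. By \eqref{eq:En}, the process $\sqrt n(\check F-F)$ is asymptotically equicontinuous for the totally bounded semimetric $\|\one_A-\one_{A'}\|_*$. Its finite-dimensional limits are given by (i). \qed

\subsection{Proof of Corollary~\ref{cor:density}}\label{sec:density}
For any finite orthonormal family $(u_\lambda)$ with span $\mathcal E$, Pythagoras' theorem and Theorem~\ref{thm:risk} give
\[
\E\Big\|\sum_\lambda(\hat Fu_\lambda)u_\lambda-f\Big\|_2^2\le\inf_{t\in\mathcal E}\|t-f\|_2^2+\frac Cn\int\Big(\sum_\lambda u_\lambda^2\Big)\frac f\sigma .
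\]
For spherical harmonics, $\sum_\lambda\varphi_\lambda^2=D_m/|\Sp^d|$ by rotation invariance. This gives the first inequality. For the second, apply the display to the second half of the sample, conditionally on the first. The infimum is at most $\min_{m\in\mathcal M_n}\|\hat f_m-f\|_2^2$, and the integral is at most $|\mathcal M_n|\,\|f/\sigma\|_\infty$. Taking expectations and applying the first inequality to the first half ends the proof. \qed

\section*{Bibliography}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akritas, M. G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.

Bitouz\'e, D., Laurent, B. \& Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.

Boucheron, S., Lugosi, G. \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

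Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

Conanec, N., Lacour, C. \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Gu, M. G. \& Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. \emph{Ann. Statist.} 21, 611--624.

Horvitz, D. G. \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statist. Sinica} 9, 501--519.

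Ivanoff, B. G. \& Merzbach, E. (2002). Random censoring in set-indexed survival analysis. \emph{Ann. Appl. Probab.} 12, 944--971.

Jammalamadaka, S. R. \& Iyer, S. K. (2004). Approximate self consistency for middle-censored data. \emph{J. Statist. Plann. Inference} 124, 75--86.

Jammalamadaka, S. R. \& Mangalam, V. (2003). Nonparametric estimation for middle-censored data. \emph{J. Nonparametr. Stat.} 15, 253--265.

Jammalamadaka, S. R. \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.} 6, 280--289.

Kaplan, E. L. \& Meier, P. (1958). Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 457--481.

Mardia, K. V. \& Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Rigollet, P. \& Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.} 16, 260--280.

Satten, G. A. \& Datta, S. (2001). The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. \emph{Amer. Statist.} 55, 207--210.

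Shen, P.-S. (2011). The nonparametric maximum likelihood estimator for middle-censored data. \emph{J. Statist. Plann. Inference} 141, 2494--2499.

Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.

van der Laan, M. J. \& Gill, R. D. (1999). Efficiency of NPMLE in nonparametric missing data models. \emph{Math. Methods Statist.} 8, 251--276.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wright, S. J. (1997). \emph{Primal-Dual Interior-Point Methods}. SIAM.

Yu, Q., Wong, G. Y. C. \& Li, L. (2001). Asymptotic properties of self-consistent estimators with mixed interval-censored data. \emph{Ann. Inst. Statist. Math.} 53, 469--486.

\endgroup
\end{document}
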